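# Holonomy and the Limits of Consensus in Federated PCA on the Grassmann Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Principal Component Analysis (PCA) lets networked devices learn a shared model of normal traffic without pooling their records. The FedPG algorithm requires the devices to agree on one orthonormal basis, but updates each basis only by steps on the Grassmann manifold. To first order, such steps move a subspace without rotating the basis inside it. This paper asks whether they can produce a common basis at all, and shows that they can, but only slowly. For rank at least two, no smooth nonsingular method built from Grassmann steps converges to consensus with summable error from a set of positive measure, whatever its server rule or memory. The rate $O(1/t)$ is attainable. For FedPG, on every dataset and from almost every initial state, even the subspaces fail to converge linearly. For a large penalty, its iterates almost never reach the stationary points predicted by its published analysis. We compute the misalignment that arises when all devices start from the same basis, and prove that one local rotation per round restores linear convergence near the solution.

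## I. Introduction

Anomaly detection in Internet of Things (IoT) networks often starts from a low-dimensional model of benign traffic. PCA supplies such a model cheaply, and a record is flagged when it lies far from the principal subspace. Federated PCA learns this subspace while the records stay on the devices.

Nguyen et al. [1], [2] proposed FedPG for this task. Each device holds an orthonormal basis $U_i$, and the Alternating Direction Method of Multipliers (ADMM) enforces the constraints $U_i=Z$. The local problems are solved by gradient steps on the Grassmann manifold. The method detects attacks well and remains a baseline in recent work [4].

These two design choices concern different objects. The constraint compares bases, whereas a Grassmann step discards the part of the gradient that would rotate a basis within its span. A device can rotate its basis only through second-order effects, such as moving its subspace around a loop. The rotation produced by a loop is called its holonomy. *To our knowledge, it has not been asked whether Grassmann steps can bring the bases into agreement, or how fast.*

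We answer this question for a general class of methods and then apply the answer to FedPG. Our contributions are the following.

- We determine the speed limit. No smooth nonsingular method with Grassmann steps converges to consensus with summable error from a set of positive measure. One such method attains error $O(1/t)$ from an open set.
- For all data and parameters, we show that FedPG almost never converges linearly, even as a sequence of subspaces. For a large penalty $\rho$, it almost never converges to a stationary point whose multipliers are below a fixed fraction of $\rho$.
- We give a formula for the misalignment that heterogeneous data create from a common initial basis. It makes the multipliers grow linearly for order $\rho^2$ rounds.
- We prove that a $k\times k$ alignment step, which needs no extra communication, gives linear convergence from a neighborhood of the solution whose size is independent of $\rho$.

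Section II reviews earlier work and Section III defines the algorithms. Section IV contains the results and their proofs. Section V gives two examples, and Section VI concludes.

## II. Related Works

### A. Federated PCA

FedPG was introduced in [2] and analyzed in [1]. Personalized and sparse versions of its consensus model appear in [3], [4]. Wang, Liu and Zhang [5] observed that agreement on a basis is more than PCA needs, and imposed agreement on projectors instead. Procrustes alignment of local bases is used in [6], [7], and we borrow it in Section IV-F.

### B. ADMM on Manifolds

Splitting methods over compact submanifolds are analyzed in [8]. Lin et al. [9] prove convergence of fixed-penalty ADMM under a subtransversality condition, allowing retraction steps along the full Riemannian gradient. They also construct a loss and an initial point for which ADMM fails without that condition. The failure studied here comes from truncating the gradient. It occurs for ordinary PCA and from almost every initial state.

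### C. Nonholonomic Control

Grassmann steps follow the horizontal distribution of the Stiefel manifold [10]. The relation between holonomy and enclosed area is classical [11]. Brockett [12] showed that nonholonomic systems of this kind have no smooth static stabilizer. Smooth periodic stabilizers exist [13], but exponential stabilization requires non-Lipschitz feedback [14].

Those obstructions concern the stability of an equilibrium against all nearby initial states. Our discrete-time obstruction excludes every set of positive measure and every summable rate, and lets the limit depend on the initial state. Our matching construction uses the classical idea of steering by small loops.

### D. Avoidance of Fixed Points

First-order methods almost always avoid fixed points with an unstable eigenvalue [15]. The points avoided here include global minimizers with no such eigenvalue. We treat them by adding a volume estimate to the standard cone and graph-transform arguments [16].

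## III. Problem Formulation

### A. Federated PCA on the Grassmann Manifold

There are $N\ge2$ clients with data matrices $X_i$, and $A_i=X_iX_i^\top\in\mathbb R^{d\times d}$. Fix $2\le k<d$, and let $\mathrm{St}=\{U\in\mathbb R^{d\times k}:U^\top U=I\}$. The problem in [1] is
$$\min\ \sum_i f_i(U_i)\quad\text{s.t.}\quad U_i=Z,\ \ U_i\in\mathrm{St},\qquad f_i(U)=\|(I-UU^\top)X_i\|_F^2. \tag{1}$$

We write $P_U=I-UU^\top$ and $\operatorname{sk}M=(M-M^\top)/2$. A bar denotes an average over clients, and a tilde denotes the deviation from that average. The Frobenius norm of a matrix or tuple is $|\cdot|$.

**Grassmann steps.** A Grassmann step is a map $U\mapsto R(U+H)$ with $U^\top H=0$. Here $R$ is either the QR factor, normalized by a positive diagonal, or the polar factor. In both cases
$$R(U+H)=(U+H)\varphi(H^\top H),\qquad \varphi(S)=I-\Gamma(S)+O(|S|^2), \tag{2}$$
where $\varphi$ is analytic and $\|\varphi(H^\top H)\|_2\le1$. For the polar factor, $\Gamma(S)=S/2$. For QR, $\Gamma(S)$ is the upper triangle of $S$ with its diagonal halved. The singular values of $H$ are the tangents of the principal angles between the old and new subspaces.

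**The FedPG iteration.** Let $\rho$ be the penalty, $\eta$ the step size, $C$ the number of local steps, and $Y_i$ the multipliers. Put $\alpha=\eta\rho$, $\epsilon=2/\rho$ and $y_i=Y_i/\rho$. With full participation, round $t$ of [1, Alg. 2] starts at $U_i^{t,0}=U_i^t$ and performs
$$
\begin{aligned}
H_i^{t,c}&=\alpha P_{U_i^{t,c}}\big(\epsilon A_iU_i^{t,c}+Z^t-y_i^t\big),\\
U_i^{t,c+1}&=R(U_i^{t,c}+H_i^{t,c}),\qquad 0\le c<C,\\
U_i^{t+1}&=U_i^{t,C},\qquad Z^{t+1}=\bar U^{t+1},\qquad y_i^{t+1}=y_i^t+U_i^{t+1}-Z^{t+1}.
\end{aligned}\tag{3}
$$
We use $Z=\bar U$ and $\bar y=0$, which hold after the first round of that algorithm. The state is therefore $x=(U,y)\in\mathrm{St}^N\times\{\bar y=0\}$.

*Remark III.1.* Full participation is the favorable case. The sub-sampling rule of [1] makes the multipliers of each sampled set sum to zero. If sets of a fixed size below $N$ are drawn uniformly, every limit therefore has $Y_i=0$ for all $i$. At a stationary point this requires an invariant subspace common to all the $A_i$, which generic data do not have.

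### B. General Methods with Grassmann Steps

A *method* is an iteration $x^{t+1}=\Phi(x^t)$ defined on an open subset of $\mathrm{St}^N\times\mathcal M$. The finite-dimensional manifold $\mathcal M$ holds all auxiliary variables, such as multipliers, momentum or a server model. In each round, client $i$ changes $U_i$ by $C$ Grassmann steps $H_i^c(x)$, which may depend on the whole state. Periodic schedules are included by treating one period as a round.

A *rest point* is a fixed point of $\Phi$ at which $U_1=\dots=U_N$ and all steps vanish. An orbit converges *summably* to $x^*$ if $\sum_t\operatorname{dist}(x^t,x^*)<\infty$.

The rest points of FedPG are given by
$$U_i=Z,\qquad P_Z\bar AZ=0,\qquad y_i=\epsilon P_ZA_iZ+ZB_i,\qquad \bar B=0, \tag{4}$$
with $B_i\in\mathbb R^{k\times k}$. They include all KKT points of (1). The stationary solutions of [1], defined by $Y_i=-\nabla f_i(Z)$, are those with $B_i=0$.

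## IV. Grassmann Steps: Convergence Analysis

We use the following notation for any method.

1. $Z=\bar U$, and $D_i=U_i-Z$ is the consensus residual.
2. $\Theta_i=\operatorname{sk}(Z^\top U_i)=\operatorname{sk}(Z^\top D_i)$ is the *misalignment* of client $i$.
3. $h_t=\max_{i,c}|H_i^{t,c}|$ is the largest step in round $t$.

A superscript $+$ denotes the next iterate, and $K$ is a constant that may change from line to line.

**Assumption.** We refer to three conditions.

- A1: The map $\Phi$ and the steps $H_i^c$ are $C^2$.
- A2: $\det D\Phi\ne0$ almost everywhere.
- A3: The eigenvalues $\mu_1\ge\dots\ge\mu_d$ of $\bar A$ satisfy $\mu_k>\mu_{k+1}$. For FedPG, also $0<\alpha\le1$.

*Remark IV.1.* FedPG satisfies A1 and A2 for all data and parameters. Its map is analytic on a connected manifold, so A2 needs only one regular point. For fixed $y$, the map $U\mapsto U^+$ on the closed manifold $\mathrm{St}^N$ is homotopic to the identity through $\alpha\to0$. It has degree one modulo two, so it is onto and has a regular point by Sard's theorem. The dual update has Jacobian one.

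Under A3, let $\gamma$ be the smallest positive difference between eigenvalues of $\bar A$. Let $P_\perp$ project onto the complement of the principal subspace, and put $\ell(E)=|P_\perp E|$ for $E\in\mathrm{St}$. Then $|P_E\bar AE|\le K\ell(E)$. When $\ell(E)$ and $s>0$ are small,
$$|P_\perp(E+sP_E\bar AE)|\le(1-s\gamma/2)\,\ell(E). \tag{5}$$
Indeed, with $X=P_\perp E$ the matrix on the left is $X-s(XE^\top\bar AE-\bar AX)$. Moreover $E^\top\bar AE\succeq\mu_k(1-\ell^2)I$, while $\bar A\preceq\mu_{k+1}I$ on the range of $P_\perp$.

### A. Bound on the Successive Difference of the Misalignment

We first show that the misalignment changes only at second order.

**Lemma IV.2.** *Let $U,V\in\mathrm{St}$ take Grassmann steps $H,H'$, with $h=|H|+|H'|\le1$. Then $\operatorname{sk}(V^\top U)$ changes by*
$$\operatorname{sk}\Big[(H+H')^\top\big(U-V+\tfrac12(H-H')\big)-\Gamma(H^\top H-H'^\top H')\Big]+O\big(h^3+h^2|U-V|\big). \tag{6}$$
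*Consequently, every method satisfies*
$$|\Theta^{t+1}-\Theta^t|\le Kh_t(h_t+|D^t|). \tag{7}$$

*Proof.* By (2), up to the stated error, $V^\top U$ changes by
$$V^\top H+H'^\top U+H'^\top H-\Gamma(H^\top H)-\Gamma(H'^\top H')^\top.$$
We have $V^\top H=-(U-V)^\top H$ and $H'^\top U=H'^\top(U-V)$. Also $\operatorname{sk}(H'^\top H)=\frac12\operatorname{sk}[(H+H')^\top(H-H')]$. Taking skew parts gives (6).

For (7), take $U=U_i$ and $V=U_j$, sum over the local steps, and average over $j$. If $h_t>1/2$, the bound holds because $\Theta$ is bounded. ∎

### B. Avoidance of Neutral Fixed Points

We say that a set *traps* an orbit if the orbit stays in it from some round on. Part (a) of the next lemma is classical. Part (b) needs no unstable eigenvalue.

**Lemma IV.3.** *Let $\Phi$ be a $C^2$ map with $\det D\Phi\neq0$ almost everywhere.*

*(a) A fixed point at which $D\Phi$ has an eigenvalue of modulus above one has a neighborhood that traps only a null set of initial states.*

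*(b) Let $g$ be a smooth real function. Let $\Sigma$ be the set of fixed points at which $g=0$, $dg\ne0$ and $dg\circ D\Phi=dg$. Then the initial states whose orbits converge summably to a point of $\Sigma$ form a null set.*

*Proof.* Preimages of null sets are null, since $\Phi$ is a local diffeomorphism off a null set. It therefore suffices to consider orbits that stay in a small ball $\mathcal O$ around a fixed point $a$.

In case (a), let $n$ count the eigenvalues at $a$ of modulus above one. In case (b), partition $\Sigma$ into sets $\Sigma_n$ according to the number $n\ge1$ of eigenvalues of modulus at least one. By countable covering, we may assume that $a$ and the limit lie in the same $\Sigma_n$.

Take a chart centered at $a$, in which $g$ is linear in case (b). Write $x=(u,v)\in\mathcal E\oplus\mathcal E'$, where $\mathcal E$ is the spectral subspace of these $n$ eigenvalues and $\mathcal E'$ is that of the others. Choose norms in which $D\Phi(a)$ stretches $\mathcal E$ by at least $b_2$ and $\mathcal E'$ by at most $b_1$, where $0<b_1<b_2$. In case (a) take $b_1>1$.

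Fix $b\in(b_1,b_2)$. If $\mathcal O$ is small, the cone $\{|v|\le|u|\}$ is preserved, both for tangent vectors and for differences of points. Within this cone, $|u|$ is multiplied by at least $b$ in each round.

In case (a), each slice $\{v=\text{const}\}$ therefore has at most one point whose orbit stays in $\mathcal O$. Fubini's theorem proves (a).

In case (b), $g=g\circ D\Phi(a)^t$ for all $t$, so $g$ vanishes on $\mathcal E'$. Thus $g$ is a nonzero linear function of $u$ alone. Let $\mathcal B$ be the Borel set of points of one slice whose orbits stay in $\mathcal O$ and converge summably to a point of $\Sigma_n\cap\mathcal O$. Let $\psi_t$ be the $u$-component of $\Phi^t$ on this slice. By the cone property, $\psi_t$ is injective on $\mathcal B$.

**Lower bound for the Jacobian.** Consider an orbit from $\mathcal B$ with limit $x^*$. The plane $D\Phi^t(\mathcal E)$ is the graph of a linear map $S_t:\mathcal E\to\mathcal E'$ with $\|S_t\|\le1$. In terms of the blocks of $D\Phi(x)$,
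$$S_{t+1}=\mathcal G_{x^t}(S_t),\qquad \mathcal G_x(S)=(\Phi_{vu}+\Phi_{vv}S)(\Phi_{uu}+\Phi_{uv}S)^{-1}.$$
For small $\mathcal O$, these maps contract the unit ball by a factor $q<1$ and are Lipschitz in $x$. If $S_*$ is the fixed point of $\mathcal G_{x^*}$, then
$$\|S_{t+1}-S_*\|\le q\|S_t-S_*\|+K|x^t-x^*|.$$
Hence $\sum_t\|S_t-S_*\|<\infty$.

Put $j(x,S)=|\det(\Phi_{uu}+\Phi_{uv}S)|$. This function is Lipschitz and bounded away from zero, and $|\det D\psi_t|=\prod_{s<t}j(x^s,S_s)$.

The graph of $S_*$ is invariant under $D\Phi(x^*)$ and carries eigenvalues of modulus at least $b$. By continuity, the other eigenvalues have modulus below $b$ when $\mathcal O$ is small. The graph thus carries the $n$ largest eigenvalues, and $x^*\in\Sigma_n$ gives $j(x^*,S_*)\ge1$. Summability now yields $\inf_t|\det D\psi_t|>0$.

**Volume comparison.** Suppose $\mathcal B$ has positive measure. By Egorov's theorem, it has a subset $\mathcal B'$ of positive measure on which this infimum is bounded below and $g(x^t)\to0$ uniformly. Injectivity keeps the volume of $\psi_t(\mathcal B')$ bounded below. But these sets lie in bounded slabs around $\{g=0\}$ whose widths tend to zero. This contradiction and Fubini's theorem prove (b). ∎

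### C. Optimal Rate of Consensus

Combining the two lemmas gives the answer to our question.

**Theorem IV.4.**

*(a) For every method satisfying A1 and A2, the initial states whose orbits converge summably to a rest point form a null set. In particular, no rate $O(t^{-p})$ with $p>1$ holds on a set of positive measure.*

*(b) Under A3, some method satisfying A1 and A2 converges at rate $O(1/t)$, from a nonempty open set, to rest points that span the principal subspace.*

*Proof.* (a) Let $g$ be the $(1,2)$ entry of $\Theta_1$. It vanishes at every rest point $x^*$. Rotating $U_1$ alone by a small skew matrix $\omega$ changes $\Theta_1$ by $(1-1/N)\omega$ to first order, so $dg\neq0$. By (7), $g\circ\Phi-g=O(|x-x^*|^2)$. Lemma IV.3(b) applies.

(b) The server keeps a basis $V$ near a principal basis $V_0$, and a scalar $r$ near zero. It collects the products $A_iV$ and, for a small fixed $s>0$, updates
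$$V^+=R(V+sP_V\bar AV),\qquad r^+=r/(1+r).$$

Let $n(V)$ be a smooth unit vector orthogonal to $V$. At the start of a round, put $\theta=\operatorname{sk}(V^\top U_i)$ and $p=P_VU_i$. For $U_i$ near $V$ we have $|U_i-V|\le K(|p|+|\theta|)$.

Writing $U$ for its current basis, client $i$ first takes the step $\frac12P_UV$. Then, for each $j\le k$, it takes the four steps $P_U\,n(V)z^\top$ with
$$z=a,\ a',\ -a,\ -a',\qquad\text{where } a=re_j,\quad a'=-\theta e_j.$$

These loops have zero linear part at the rest point $U_i=V=V_0$, $r=0$. The derivative there is block triangular, with eigenvalues $1$, $1/2$ and those of the server step. Thus A1 and A2 hold nearby.

Consider the open region
$$0<r<r_0,\qquad \ell(V)<r^3,\qquad |p|,|\theta|<br\ \text{ for every client},$$
where $b\le1$. The first step halves $p$ up to $O(r^2)$ and changes $\theta$ by $O(b^2r^2)$. Each loop moves $U$ by $O(r^2)$. By (6) with $H'=0$, it changes $\operatorname{sk}(V^\top U)$ by
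$$a'a^\top-aa'^\top-2\operatorname{sk}\Gamma(aa^\top+a'a'^\top)+O(r^3).$$
The first two terms sum over $j$ to $-2r\theta$. The matrix $aa^\top$ is diagonal, so it contributes nothing. The server moves by $O(r^3)$. Therefore
$$|p^+|\le\tfrac12|p|+Kr^2,\qquad|\theta^+|\le(1-2r)|\theta|+K(b^2r^2+r^3),$$
with $K$ independent of $b$.

Choose $b$ small, and then $r_0$ small. Both right sides are then below $br(1-r)\le br^+$, and (5) gives $\ell(V^+)<(r^+)^3$. The region is thus preserved. By (5), $V^t$ converges linearly and stays near $V_0$ if it starts close enough. Since $r^t\le1/t$, the claim follows. ∎

### D. Non-Convergence of FedPG

Anomaly scores depend only on subspaces, so one might hope that misaligned bases do no harm. The next theorem shows that the subspaces are affected too.

**Theorem IV.5.** *For all data, all $\rho,\eta>0$ and all $C\ge1$, almost every orbit of FedPG satisfies $\sum_tt^2h_t=\infty$. In particular, the subspaces $\operatorname{span}U_i^{t,c}$ almost never all converge linearly.*

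*Proof.* Suppose the sum is finite, and put $e_t=\sum_{s\ge t}h_s$. Then $t^2e_t\to0$ and $\sum_t te_t<\infty$. The bases have limits, with $|U_i^{t,c}-U_i^\infty|\le Ke_t$.

If these limits agree, then $|y^t-y^\infty|\le K\sum_{s>t}e_s$. The orbit converges summably to a rest point, and Theorem IV.4(a) applies.

Suppose instead that the limits disagree on a set of positive measure. Pass to a subset $\mathcal B$ of positive measure on which $t^2h_t\to0$ uniformly. Fix a density point $x^0\in\mathcal B$ at which every $D\Phi^t$ is invertible. Constants below may depend on its orbit.

**Growth of the multipliers.** Along this orbit, $y_i^t=tD_i^\infty+O(1)$. Put $P_i=P_{U_i^\infty}$. Since the steps tend to zero, $P_iD_i^\infty=0$. Hence
$$D_i^\infty=U_i^\infty T_i,\qquad T_i=I-U_i^{\infty\top}Z^\infty,$$
and some $T_i$ is nonzero. As $\|I-T_i\|_2\le1$, we have $\ker T_i=\ker T_i^\top$. Let $\Pi_i$ project orthogonally onto the complement of this kernel. Then $T_i=\Pi_iT_i\Pi_i$, and $\alpha|\xi T_i|\ge b|\xi\Pi_i|$ for all $\xi$ and some $b>0$.

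**Separation of nearby orbits.** Take a second orbit from $\mathcal B$, marked by primes. Let $\delta=(\delta U,\delta Z,\delta y)$ be the difference between the two orbits at a local step of round $t$, and let $u=|(P_i\,\delta U_i\,\Pi_i)_i|$. If $t$ is large and $|\delta|\le t^{-2}$, then
$$\delta H_i=\alpha t\,P_i\,\delta U_i\,T_i+O(|\delta|),\qquad \delta U_i^+=\delta H_i+O(|\delta|). \tag{8}$$
The first identity follows from (3) and $(P_{U'}-P_U)U=-P_{U'}\delta U$. The second follows from (2), since both steps are $O(t^{-2})$.

Suppose also that $|\delta|\le4u$. For large $t$, (8) gives
$$u^+\ge2u,\qquad|\delta^+|\le2u^+,\qquad|\delta^+|\le Kt|\delta|.$$
The server and dual updates leave $u$ unchanged and at most double $|\delta|$. So the condition $|\delta|\le4u$ persists, and $u$ at least doubles in every local step.

Let $\chi=1/(8K)$ with $K\ge1$, and let $t_0$ be large. Suppose that at the start of round $t_0$,
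$$0<|\delta|<\chi t_0^{-3},\qquad|\delta|\le4u. \tag{9}$$
At the first local step with $|\delta|\ge\chi t^{-3}$, we still have $|\delta|\le t^{-2}$. There (8) gives $|\delta H|\ge(bt/4-K)\chi t^{-3}$. This contradicts the uniform convergence $t^2h_t\to0$.

Hence $\Phi^{t_0}(\mathcal B)$ misses the set (9). That set has positive density at $x^{t_0}$. Indeed, perturb one client in a direction $P_{U_i^{t_0}}\xi$ with $\xi=P_i\xi\Pi_i\ne0$. This gives $|\delta|<4u$, and so do all nearby directions. But $x^{t_0}$ is a density point of $\Phi^{t_0}(\mathcal B)$, a contradiction. ∎

We next exclude slow convergence. At a rest point (4) with basis $Z_*$, put $P=P_{Z_*}$. On the space $\{\xi:Z_*^\top\xi=0\}$, define
$$\mathcal A_i\xi=\xi Z_*^\top A_iZ_*-PA_i\xi,\qquad\mathcal K_i\xi=\xi-\xi B_i+\epsilon\mathcal A_i\xi,\qquad\mathcal S_i=\alpha\sum_{c<C}(I-\alpha\mathcal K_i)^c.$$
Let $L$ act on tuples $(\xi_i,\upsilon_i)_i$ from this space, with $\bar\upsilon=0$, by
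$$\xi_i^+=\xi_i+\mathcal S_i(\bar\xi-\upsilon_i-\mathcal K_i\xi_i),\qquad\upsilon_i^+=\upsilon_i+\xi_i^+-\bar\xi^+. \tag{10}$$
We call the rest point *marginal* if the spectral radius of $L$ is exactly one.

**Theorem IV.6.** *For all data and parameters, every non-marginal rest point of FedPG has a neighborhood that traps only a null set of initial states. Hence almost no orbit converges to a non-marginal rest point.*

*Proof.* Near the rest point $x^*$, define
$$\xi_i=PU_i,\qquad\upsilon_i=Py_i-\epsilon PA_i(I-P)Z,\qquad\zeta=(\xi,\upsilon),\qquad v=(\zeta,\Theta).$$
The map $v$ is a submersion onto the space with $\bar\upsilon=0$ and $\bar\Theta=0$. It vanishes on the manifold of rest points having the same span as $Z_*$. That manifold and $v^{-1}(0)$ both have dimension $\binom k2+(N-1)k^2$, so they coincide near $x^*$. In particular, the steps, $D$ and $\Phi(x)-x$ are all $O(|v|)$.

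Differentiating (3) shows that the linear part of $H_i^c$ is
$$\alpha\big(\bar\xi-\upsilon_i-\mathcal K_i\xi_i^c+\epsilon PA_iZ_*\Theta_i\big),\qquad \xi_i^c=PU_i^c.$$
Since $v\circ\Phi$ vanishes where $v$ does, this and (7) give, as $x\to x^*$,
$$\zeta^+=L\zeta+J\Theta+o(|v|),\qquad\Theta^+=\Theta+O(|v|^2), \tag{11}$$
for a linear map $J$. Every eigenvalue of $L$ is therefore an eigenvalue of $D\Phi(x^*)$. If the spectral radius exceeds one, Lemma IV.3(a) applies.

Otherwise, choose a norm in which $|\zeta^+|\le q|\zeta|+K|\Theta|$ near $x^*$, with $q<1$. Choose $M$ with $q+K/M<1$. Consider an orbit that stays in a small neighborhood and never lands exactly on a rest point.

**Dominant misalignment.** Suppose $|\zeta^t|\le M|\Theta^t|$ in some round. By (11) this inequality persists, and $|\Theta^+-\Theta|\le K'|\Theta|^2$. For the next $n=\lfloor1/(16K'|\Theta^t|)\rfloor$ rounds, $\Theta$ thus stays within $|\Theta^t|/4$ of $\Theta^t$. Meanwhile
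$$\operatorname{sk}\big(Z_*^\top(y_i^s-y_i^{s-1})\big)=\Theta_i^s+o(|v^s|).$$
Summing gives $|y^{t+n}-y^t|\ge n|\Theta^t|/2\ge1/(64K')$. This is impossible in a sufficiently small neighborhood.

**Dominated misalignment.** We are left with $|\Theta^t|<|\zeta^t|/M$ for all $t$. Then $|\zeta^+|\le(q+K/M)|\zeta|$, so the orbit converges linearly to a rest point. Theorem IV.4(a) shows that such initial states form a null set.

The last assertion follows by countable covering. ∎

For a large penalty we can check non-marginality. Put
$$\beta=1-(1-\alpha)^C,\qquad\Lambda=\begin{pmatrix}1-\beta&-\beta\\1-\beta&1-\beta\end{pmatrix}.$$
Under A3, both eigenvalues of $\Lambda$ have modulus $\sqrt{1-\beta}<1$. We let $\Lambda$ act on tuples of matrix pairs, and fix a norm $\|\cdot\|$ in which it contracts by a factor $\lambda_0\in(0,1)$. From now on, constants depend only on the data, $k$, $\alpha$ and $C$.

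**Corollary IV.7.** *Suppose A3 holds. There is $c_0>0$ such that, for $\rho\ge1/c_0$, almost no orbit of FedPG converges to a rest point with $|Y|\le c_0\rho$. For large $\rho$, this includes every stationary solution in the sense of [1].*

*Proof.* In (10), put $z=\bar\xi$, $p_i=\xi_i-z$, $q_i=\upsilon_i+(\mathcal K_i-\bar{\mathcal K})z$ and $w=(p,q)$. Since $\bar{\mathcal K}=I+\epsilon\bar{\mathcal A}$,
$$\bar\xi-\upsilon_i-\mathcal K_i\xi_i=-\epsilon\bar{\mathcal A}z-q_i-\mathcal K_ip_i.$$
Also $\mathcal K_i=I+O(c_0)$ and $\mathcal S_i=\beta I+O(c_0)$. Hence
$$z^+=(I-\beta\epsilon\bar{\mathcal A})z,\qquad w^+=\Lambda w,$$
up to errors $O(c_0)(\|w\|+\epsilon|z|)$.

The operator $\bar{\mathcal A}$ is self-adjoint. Its eigenvalues are the differences between eigenvalues of $\bar A$ on the span of $Z_*$ and on its complement.

If this span is principal, then $\bar{\mathcal A}\succeq\gamma I$. For small $c_0$, the norm $|z|+\|w\|$ contracts by the factor $1-\beta\gamma\epsilon/2$.

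Otherwise $\bar{\mathcal A}$ has negative eigenvalues, all at most $-\gamma$. Let $z_-$ be the corresponding component of $z$. Then $W=|z_-|-|z-z_-|-\|w\|$ satisfies $W^+\ge(1+\beta\gamma\epsilon/2)W$, so the spectral radius exceeds one.

In both cases Theorem IV.6 applies. Finally, the multipliers $-\nabla f_i(Z)$ are bounded independently of $\rho$. ∎

*Remark IV.8.* The convergence statement in [1, Sec. IV-D] therefore does not hold for iteration (3). The analysis there uses $Y_i^{t+1}=-\nabla f_i(U_i^{t+1})$, which comes from an exact unconstrained local solve. Grassmann steps control only the projection of this identity by $P_{U_i}$.

### E. Holonomy from a Common Initialization

The preceding results randomize the whole state. A natural alternative is to give every client the same basis and zero multipliers. We show that heterogeneous data then create misalignment.

For a state near consensus, let $E$ be the polar factor of $Z$, and put
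$$G_i(E)=P_EA_iE,\qquad g=\epsilon\bar G(E),\qquad p_i=P_ED_i,\qquad q_i=P_Ey_i-\epsilon\tilde G_i(E).$$
Write $w=(p,q)$ and $\ell=\ell(E)$, and define
$$m=\|w\|+|\Theta|+\epsilon\ell,\qquad\sigma=\epsilon+|y|+|D|.$$
Note that $m\le K\sigma$. Finally, let $\alpha_c=\alpha(1-\alpha)^c$, $\beta_c=1-(1-\alpha)^c$ and $\gamma'=\beta\gamma/4$.

**Lemma IV.9.** *Suppose A3 holds and $\sigma,\ell$ are small. Then $D_i=p_i+E\Theta_i+O(|D|^2)$. Up to errors $O(\sigma m)$, one round of FedPG gives*
$$H_i^c=\alpha_c(g-p_i-q_i),\qquad U_i^c=U_i+\beta_c(g-p_i-q_i), \tag{12}$$
$$E^+=E+\beta g,\qquad w^+=\Lambda w,\qquad\ell^+\le(1-2\gamma'\epsilon)\ell. \tag{13}$$

*Proof.* Expanding $U_i^\top U_i=I$ and averaging gives $Z^\top Z=I+O(|D|^2)$. The same expansion then shows that the symmetric part of $Z^\top D_i$ is $O(|D|^2)$. This proves the first claim, and gives $|D|\le K(|p|+|\Theta|)$ and $E=Z+O(m^2)$.

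For $U\in\mathrm{St}$ with $|U-E|=O(m)$,
$$P_U(\epsilon A_iU+Z-y_i)=g-q_i-P_EU+O(\sigma m).$$
Induction on $c$ gives (12). Since $\bar p=\bar q=0$, averaging gives the formulas for $E^+$ and $p^+$. The dual update gives $q^+=q+p^++O(\sigma|E^+-E|)$. The bound on $\ell^+$ follows from (5). ∎

Define scalar sequences by $(a_s,b_s)^\top=\Lambda^s(0,-1)^\top$ and $u_s=-a_s-b_s$. Put $\nu=\sum_{c<C}\alpha_c^2\sum_{s\ge0}u_s^2>0$.

**Theorem IV.10.** *Suppose A3 holds, and start FedPG from $U_i^0=E^0$ and $y^0=0$. With $G_i=G_i(E^0)$, define*
$$\Omega_i=2\beta\operatorname{sk}(\bar G^\top G_i)-\nu\operatorname{sk}\Gamma\Big(\tilde G_i^\top\tilde G_i-\frac1N\sum_j\tilde G_j^\top\tilde G_j\Big). \tag{14}$$
*Put $\kappa=\ell(E^0)$ and $\tau=\epsilon^2t$. There are $c_0,K>0$ and $\lambda\in(0,1)$ such that, whenever $\epsilon,\kappa,\tau\le c_0$,*
$$|\epsilon^{-2}\Theta_i^t-\Omega_i|\le K(\lambda^t+\epsilon+\kappa^2+\tau^2), \tag{15}$$
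$$|y_i^t|\ge\tau\big(\tfrac12|\Omega_i|-K\kappa^2-K\tau\big)-K\epsilon. \tag{16}$$

*Proof.* Fix $\lambda\in(\lambda_0,1)$. Assume inductively that, for $s\le t$, we have $|\Theta^s|\le M\epsilon^2$ and that $\sigma_s,\ell_s$ are below a small fixed constant. Constants may depend on $M$ until it is chosen.

**Bounding the residuals.** By (13),
$$\ell_{s+1}+\|w^{s+1}\|\le(1-\gamma'\epsilon)(\ell_s+\|w^s\|)+M\epsilon^2,\qquad\|w^{s+1}\|\le\lambda\|w^s\|+\epsilon\ell_s+M\epsilon^2.$$
Since $w^0=(0,-\epsilon\tilde G)$, it follows that
$$\ell_s\le\kappa(1-\gamma'\epsilon)^s+K\epsilon,\qquad m_s\le K\hat m_s,\qquad\hat m_s:=\epsilon\lambda^s+\epsilon\kappa(1-\gamma'\epsilon)^s+\epsilon^2. \tag{17}$$
In particular, $\sum_{s\le t}m_s\le K(\epsilon+\kappa+\tau)$. The recursion for $w$ also gives
$$\sum_{r\le s}\|w^r\|\le K\epsilon+K\sum_{r<s}\sigma_rm_r. \tag{18}$$

Put $\hat\sigma_s=\epsilon+\epsilon^2s$. As $y^s=\sum_{r\le s}D^r$, (18) yields $\sigma_s\le K\hat\sigma_s+K\sum_{r<s}\sigma_rm_r$. Gronwall's inequality gives $\sigma_s\le K\hat\sigma_s$.

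We have $\hat m_r\le\lambda^{r-s}\hat m_s$ for $r\le s$, and $\lambda_0<\lambda$. Iterating (13) therefore gives
$$(p_i^s,q_i^s)=(a_s,b_s)\,\epsilon\tilde G_i+O(\hat\sigma_s\hat m_s).$$

**Summing the rotations.** Fix clients $i,j$, and let $\Delta=G_i-G_j$. By (12), up to errors $O(\hat\sigma_s\hat m_s)$,
$$H_i^{s,c}=\alpha_c(g_s+\epsilon u_s\tilde G_i),\qquad U_i^{s,c}-U_j^{s,c}=\epsilon(a_s+\beta_cu_s)\Delta+E^s(\Theta_i^s-\Theta_j^s).$$
Insert these into (6). The term containing $E^s$ contributes $O(m_s^3)$, because each step $H$ satisfies $H^\top E^s=O(m_s^2)$. All errors together are at most
$$K\sum_{s\le t}\hat\sigma_s\hat m_s^2\le K\epsilon^2(\epsilon+\kappa^2+\tau^2).$$

Every remaining term containing $g_s$ has a factor $O(\epsilon\lambda^s)$, and $|g_s-g_0|\le K\epsilon^2s$. Replacing $g_s$ by $\epsilon\bar G$ thus costs $O(\epsilon^3)$ in total. What remains is $\epsilon^2$ times the sum over $s,c$ of
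$$
\begin{aligned}
&\alpha_c\big(a_s+(\beta_c+\tfrac12\alpha_c)u_s\big)\operatorname{sk}\big[(2\bar G+u_s(\tilde G_i+\tilde G_j))^\top\Delta\big]\\
&\quad-\alpha_c^2\operatorname{sk}\Gamma\big[u_s(\bar G^\top\Delta+\Delta^\top\bar G)+u_s^2(\tilde G_i^\top\tilde G_i-\tilde G_j^\top\tilde G_j)\big].
\end{aligned}
$$

This series converges geometrically, and its partial sums have a bound that does not depend on $M$. Choose $M$ above the resulting bound on $\epsilon^{-2}|\Theta|$, and then choose $c_0$ small. This closes the induction, since $\sigma$ and $\ell$ change by only $O(m_t)$ in round $t$.

To evaluate the series, note that $a_{s+1}=a_s+\beta u_s$ and $b_{s+1}=b_s+a_{s+1}$. Hence $\sum_s u_s=0$ and $\sum_s a_s=1$. The four parts of the series are as follows.

- The part of the first line containing $2\bar G$ sums to $2\beta\operatorname{sk}(\bar G^\top\Delta)$.
- Its other part has coefficient $\frac12[(a_s+\beta_{c+1}u_s)^2-(a_s+\beta_cu_s)^2]$, which telescopes to zero.
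- The part of the second line that is linear in $u_s$ sums to zero.
- Its quadratic part sums to $-\nu\operatorname{sk}\Gamma(\tilde G_i^\top\tilde G_i-\tilde G_j^\top\tilde G_j)$.

Averaging over $j$ gives (15).

**Growth of the multipliers.** By Lemma IV.9, (17) and (18),
$$y_i^t=\sum_{s=1}^tE^s\Theta_i^s+O(\epsilon+\tau^2).$$
For small $c_0$, we have $|E^s-E^0|\le K\sum_r m_r\le1/2$. Substituting (15) proves (16). ∎

*Remark IV.11.* The first term of (14) is the holonomy of the loop between the path of client $i$ and the average path. The second comes from the QR factorization. It vanishes for the polar factor, and also when $N=2$.

To see when the first term dominates the error, take $E^0=R(Z_*+s\xi)$ with $Z_*$ principal. That term then equals
$$-2\beta s\operatorname{sk}\big[(\bar{\mathcal A}\xi)^\top P_\perp A_iZ_*\big]+O(s^2).$$
If the principal subspace is not invariant under $A_i$, this has order $\kappa$ for almost every direction $\xi$.

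Whenever $\Omega_i\neq0$ dominates $\kappa^2$ in this way, the consensus error stays at least of order $\rho^{-2}$ for order $\rho^2$ rounds, and $|Y_i|$ reaches order $\rho$. Yet by (17), the subspace error is $O(1/\rho)$ after only $O(\rho\log\rho)$ rounds. A short run can therefore appear to have converged, which is consistent with the detection results in [1].

### F. Convergence with Basis Alignment

We add one operation to (3). After its local steps, client $i$ sets
$$U_i^{t+1}=U_i^{t,C}Q_i,\qquad Q_i=\text{the polar factor of }(U_i^{t,C})^\top Z^t. \tag{19}$$
This is the Procrustes alignment of [6], [7]. It is not a Grassmann step, so Theorem IV.4(a) does not apply.

**Theorem IV.12.** *Suppose A3 holds. There are $c_0,b>0$ such that, if $\sigma+\ell\le c_0$ initially, FedPG with (19) converges to a rest point spanning the principal subspace, with error $O((1-b/\rho)^t)$.*

*Proof.* We have $Q_i=I-\Theta_i+O(m^2)$, so (19) subtracts $E\Theta_i$ from $U_i^C$, up to $O(m^2)$. Since $\bar\Theta=0$ and $P_EE=0$, the estimates (13) are unchanged. In addition, $\Theta^+=O(\sigma m)$.

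Let $W=\ell+\|w\|+|\Theta|$. While $\sigma$ and $\ell$ are small, there is $b>0$ with
$$W^+\le W-2\gamma'\epsilon\ell-(1-\lambda_0)\|w\|-|\Theta|+K\sigma m\le W-bm\le(1-b\epsilon)W.$$
Also $|x^+-x|\le Km$. The total distance traveled is therefore at most $KW_0$, so $\sigma$ and $\ell$ stay small if $c_0$ is small. The distance traveled after round $t$ is at most $KW_t$. The limit has $W=0$, so it is a rest point spanning the principal subspace. ∎

*Remark IV.13.* This proof also works for $k=1$, where $Q_i=1$ near consensus and the algorithm is FedPG itself. The obstruction thus begins exactly at rank two.

## V. Illustrative Examples

We evaluate (14) in closed form and report no numerical experiments. Take $d=3$, $k=2$, $\bar A=\operatorname{diag}(3,3,1)$ and $\alpha=C=1$. Then $\beta=1$ and $\nu=2$. Let $\mathsf J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$.

### A. Two Clients with a Warm Start

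Let $A_{1,2}=\bar A\pm(e_1e_3^\top+e_3e_1^\top)$ and $E^0=[e_1,\ \cos s\,e_2+\sin s\,e_3]$. With $n=\cos s\,e_3-\sin s\,e_2$, we have $\bar G=n\,(0,-\sin2s)$ and $\tilde G_1=n\,(\cos s,0)$. For either retraction,
$$\Omega_1=-\Omega_2=\sin2s\,\cos s\ \mathsf J.$$
Here $\kappa=|\sin s|$. For every small $s\ne0$ and all sufficiently large $\rho$, the multipliers reach order $\rho$, although the stationary multipliers of [1] have norm $2$.

### B. Three Clients Started at the Solution

Let $v=e_1+e_2$, $A_{1,2}=\bar A\pm(ve_3^\top+e_3v^\top)$ and $A_3=\bar A$. Start every client at the exact solution $E^0=[e_1,e_2]$ with zero multipliers, and use QR as in [1]. Then $\kappa=0$ and $\Omega_3=\frac23\mathsf J$. For large $\rho$, the iteration leaves consensus and its multipliers again reach order $\rho$.

In both examples, Theorem IV.12 gives linear convergence from the same initial state once (19) is added.

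## VI. Conclusion

We asked whether clients that take only Grassmann steps can agree on a basis. For smooth nonsingular methods, they can do so at rate $O(1/t)$, and almost never at a summable rate. FedPG accumulates the remaining misalignment in its multipliers. This rules out linear convergence for all parameters, and rules out convergence to its predicted stationary points when the penalty is large. One local rotation per round removes the obstruction near the solution.

Two questions about FedPG remain open. We have not excluded slow convergence to a marginal rest point, which for a large penalty would require multipliers at least of order $\rho$. For a common start with zero multipliers, our description covers order $\rho^2$ rounds and does not determine the later behavior.

## References

[1] T.-A. Nguyen, L. T. Le, T. D. Nguyen, W. Bao, S. Seneviratne, C. S. Hong, and N. H. Tran, "Federated PCA on Grassmann manifold for IoT anomaly detection," arXiv:2407.07421, 2024.

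[2] T.-A. Nguyen, J. He, L. T. Le, W. Bao, and N. H. Tran, "Federated PCA on Grassmann manifold for anomaly detection in IoT networks," in *Proc. IEEE INFOCOM*, 2023.

[3] X. Xiu, C. Huang, W. Zhang, and W. Liu, "Efficient personalized federated PCA with manifold optimization for IoT anomaly detection," arXiv:2602.12622, 2026.

[4] J. Liu, X. Ju, X. Xiu, and W. Liu, "FedSGN: Federated sparse Grassmann Newton learning for IoT anomaly detection," arXiv:2611.10718, 2026.

[5] L. Wang, X. Liu, and Y. Zhang, "Seeking consensus on subspaces in federated principal component analysis," arXiv:2012.03461, 2020.

[6] V. Charisopoulos, A. R. Benson, and A. Damle, "Communication-efficient distributed eigenspace estimation," *SIAM J. Math. Data Sci.*, 2021.

[7] X. Li, S. Wang, K. Chen, and Z. Zhang, "Communication-efficient distributed SVD via local power iterations," in *Proc. ICML*, 2021.

[8] K. Deng, J. Hu, and H. Wang, "Decentralized Douglas–Rachford splitting methods for smooth optimization over compact submanifolds," arXiv:2311.16399, 2023.

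[9] H. Lin, J. Yang, S. Chen, and S. Ma, "Fixed-parameter ADMM for nonconvex nonsmooth optimization," arXiv:2612.33172, 2026.

[10] A. Edelman, T. A. Arias, and S. T. Smith, "The geometry of algorithms with orthogonality constraints," *SIAM J. Matrix Anal. Appl.*, 1998.

[11] R. Montgomery, *A Tour of Subriemannian Geometries, Their Geodesics and Applications*. AMS, 2002.

[12] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*. Birkhäuser, 1983.

[13] J.-M. Coron, "Global asymptotic stabilization for controllable systems without drift," *Math. Control Signals Systems*, 1992.

[14] R. T. M'Closkey and R. M. Murray, "Exponential stabilization of driftless nonlinear control systems using homogeneous feedback," *IEEE Trans. Autom. Control*, 1997.

[15] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, 2019.

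[16] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.
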